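# A Small-Gain Proof of the Stability Conditions for Grid-Forming Converters With Complex Droop Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Huang, Subotić, Häberle, and Dörfler studied the twelfth-order model of one converter with complex droop control, connected through a resistive-inductive line to a stiff grid at nominal frequency. Using nested singular perturbation, they proved non-global asymptotic stability under four parametric conditions. We give a simpler, self-contained proof. The nonlinearity of the controller is the gradient of a nonnegative quartic potential, so its size never has to be estimated. The remaining dynamics are three stable linear filters, and one scalar small-gain inequality closes the loop. For the same model and under the same four conditions, the proof yields *global* asymptotic stability. It also provides a weaker sufficient condition with no tuning parameters.**

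***Index Terms*—Complex droop control, dispatchable virtual oscillator control (dVOC), grid-forming control, small-gain theorem, transient stability.**

## I. Introduction

Grid-forming (GFM) converters must regain synchronism after large grid disturbances. For complex droop control, also called dispatchable virtual oscillator control (dVOC), this ability can be certified by explicit parametric conditions. Certification is hardest when the model retains the line, the LC filter, and the inner voltage and current loops.

Table I lists the closest results. For islanded networks, conditions for almost global stability were obtained with static lines [2], with dynamic lines [3], and with inner loops [4]. For grid connection, He *et al.* [1] gave a global stability condition for the second-order GFM dynamics, which [5] extends to several converters by passivity. Related certificates are reviewed in [6].

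**Table I. Stability Results for dVOC, Each Under Parametric Conditions**

| Ref. | Setting | Dynamics | Method | Result |
|---|---|---|---|---|
| [2] | Islanded | GFM | Lyapunov | Almost global |
| [3] | Islanded | GFM and lines | Singular perturbation | Almost global |
| [4] | Islanded | Full order | Nested singular perturbation | Almost global |
| [1], [5] | Stiff grid | GFM | Lyapunov, passivity | Global |
| [1] | One converter, stiff grid at nominal frequency | Full order | Nested singular perturbation | Non-global |
| Here | As in the preceding row | Full order | Small gain | Global |

Our subject is the main theorem of [1], its full-order stability result [1, Theorem 11]. The only proof we know is the original one. It uses four Lyapunov functions, thirteen derivative and coupling bounds, a recursively defined $4\times4$ matrix, and two general results from [4]. Three of the bounds estimate a cubic term linearly. They hold only on a restricted set, which requires a further geometric lemma and makes the conclusion non-global.

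We avoid estimating the cubic term. The faster dynamics are driven only by the *velocity* of the reference voltage. When the GFM equation is multiplied by this velocity, the cubic term becomes an exact derivative. The contributions are as follows.

- For the second-order dynamics, a one-line inequality gives the global result of [1, Theorem 7], with the coefficient $1/2$ in its condition improved to $3/4$ and without assuming a unique equilibrium. Under this condition, we also obtain a global $L_2$ gain from the line-current error to the velocity.
- At nominal grid frequency, this gain and three linear filter estimates prove global asymptotic stability of the full-order system under an explicit small-gain condition.
- We show that the hypotheses of [1, Theorem 11] imply this condition. That theorem therefore holds with a global conclusion. No result of [1] or [4] is used in the proofs.

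The tools are classical. Multiplying by a derivative to integrate a nonlinearity is the idea behind the Popov criterion [7, Sec. 7.1], and the small-gain argument is that of Zames [8]. Popov-type and derivative-based dissipation inequalities appear for power networks in [9]–[11], a gradient formulation of averaged Van der Pol inverter dynamics in [12], and a small-gain-like analysis of converter angle dynamics in [13]. Our error coordinates come from [1], [4], and the quadratic storage estimate follows [1], [5]. What we add is the velocity gain of dVOC and the proof built on it.

Section II fixes notation, and Section III states the model and the theorem to be proved. Sections IV and V outline the second-order and full-order results. Section VI gives a numerical example, and Section VII concludes. Formal statements and complete proofs are in Appendices A and B.

## II. Preliminaries

### A. Complex Variables and Signal Norms

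We identify $\mathbb C$ with $\mathbb R^2$, using the inner product $\langle f,g\rangle:=\Re\{\bar fg\}$. Fix a solution of the system under study, and let $\xi$ be its vector of error coordinates relative to an equilibrium. For any $T$ in its interval of existence, set $\|f\|:=(\int_0^T|f|^2\,dt)^{1/2}$. We write

$$
X\preceq Y\quad\text{if}\quad X\le Y+K\bigl(|\xi(0)|+|\xi(0)|^2\bigr), \tag{1}
$$

where $K$ is independent of $T$ and of the solution. The symbol hides only this additive term. Such inequalities can be added, chained, and multiplied by nonnegative constants. If $X$ is finite and $X\preceq LX$ for a constant $L<1$, then $X\preceq0$.

### B. Gain of a Stable Linear System

Consider a linear time-invariant system with a Hurwitz state matrix, whose state is part of $\xi$. If it has input $f$, output $g$, and proper transfer function $H$, then

$$
\|g\|\preceq\sup_{\omega\in\mathbb R}|H(j\omega)|\;\|f\|. \tag{2}
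$$

This standard fact [7, Ch. 5] follows by applying Plancherel's identity to the input cut off at $T$ and adding the exponentially decaying free response.

## III. Modeling and Stability Problem Statement

### A. Full-Order System

In complex variables and in the grid reference frame, the model of [1] is

$$
\dot{\hat v}=j\omega_\Delta\hat v+\eta e^{j\varphi}(\bar\varsigma^\star\hat v-i)+\eta\alpha\bigl(1-|\hat v|^2/v^{\star2}\bigr)\hat v, \tag{3a}
$$

$$
l_{\rm g}\tfrac{d}{dt}i=-zi+v-v_{\rm g}, \tag{3b}
$$

$$
c_{\rm f}\dot v=-y_{\rm f}v-i+i_{\rm f},\qquad \dot\zeta_{\rm v}=j\omega_\Delta\zeta_{\rm v}+v-\hat v, \tag{3c}
$$

$$
l_{\rm f}\tfrac{d}{dt}i_{\rm f}=-k_{\rm p}^{\rm c}(i_{\rm f}-i_{\rm f}^\star)-k_{\rm r}^{\rm c}\zeta_{\rm c},\qquad \dot\zeta_{\rm c}=j\omega_\Delta\zeta_{\rm c}+i_{\rm f}-i_{\rm f}^\star, \tag{3d}
$$

$$
i_{\rm f}^\star=-k_{\rm p}^{\rm v}(v-\hat v)-k_{\rm r}^{\rm v}\zeta_{\rm v}+y_{\rm f}v+i. \tag{3e}
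$$

The states are the reference voltage $\hat v$, the line current $i$, the capacitor voltage $v$, the inductor current $i_{\rm f}$, and the integrator states $\zeta_{\rm v},\zeta_{\rm c}$. The grid voltage $v_{\rm g}$ is constant, and $\omega_\Delta:=\omega_0-\omega_{\rm g}$ is the nominal frequency minus the grid frequency. The model has no current limiter.

The line impedance is $z:=r_{\rm g}+j\omega_{\rm g}l_{\rm g}$, with $y:=1/z$, and the filter admittance is $y_{\rm f}:=g_{\rm f}+j\omega_{\rm g}c_{\rm f}$. The power setpoint is $\bar\varsigma^\star:=(p^\star-jq^\star)/v^{\star2}$, and $\varphi$ is the rotation angle. Throughout, $\alpha\ge0$, while $\eta,v^\star,r_{\rm g},l_{\rm g},c_{\rm f},l_{\rm f}$ and the four inner-loop gains are positive. We abbreviate

$$
\kappa_{\rm r}+j\kappa_{\rm i}:=e^{j\varphi}(\bar\varsigma^\star-y),\qquad \Omega:=\kappa_{\rm i}+\omega_\Delta/\eta,\qquad b:=\alpha/v^{\star2}. \tag{4}
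$$

### B. Reduced-Order Systems

The *eighth-order system* consists of (3a)–(3c) with $i_{\rm f}=i_{\rm f}^\star$. The *fourth-order system* consists of (3a) and (3b) with $v=\hat v$. The *second-order system* is (3a) with $i=y(\hat v-v_{\rm g})$.

As in [1], all conditions refer to a given equilibrium $v_{\rm s}$ of the second-order system, that is, a solution of

$$
\bigl(\kappa_{\rm r}+\alpha+j\Omega-b|v_{\rm s}|^2\bigr)v_{\rm s}+e^{j\varphi}yv_{\rm g}=0. \tag{5}
$$

For $\omega_\Delta=0$, the associated equilibrium of (3) is $\hat v=v=v_{\rm s}$, $i=y(v_{\rm s}-v_{\rm g})$, $i_{\rm f}=y_{\rm f}v_{\rm s}+i$, and $\zeta_{\rm v}=\zeta_{\rm c}=0$.

### C. Stability Problem Statement

Theorem 11 of [1] states that this equilibrium is asymptotically stable if $\omega_\Delta=0$ and

$$
\kappa_{\rm r}+\alpha+c_1<\tfrac12b|v_{\rm s}|^2, \tag{6a}
$$

$$
\eta<\frac{c_1r_{\rm g}}{l_{\rm g}|y|(c_1+c_\epsilon)}, \tag{6b}
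$$

$$
0<\frac{1+k_{\rm r}^{\rm v}/k_{\rm p}^{\rm v}}{k_{\rm r}^{\rm v}/c_{\rm f}-1}<\frac{4c_2r_{\rm g}}{\eta(c_\epsilon^2+4)}, \tag{6c}
$$

$$
0<\frac{1+k_{\rm r}^{\rm c}/k_{\rm p}^{\rm c}}{k_{\rm r}^{\rm c}/l_{\rm f}-1}<\frac{4c_3}{\frac{\beta_{34}}{\tilde\beta_{43}}\bigl(\tilde\beta_{41}^2+\tilde\beta_{42}^2+4\tilde\beta_{43}^2\bigr)+c_3\tilde\gamma_4}. \tag{6d}
$$

Here $c_1>0$ and $\epsilon>0$ are tuning parameters, and the proof in [1] requires $\epsilon>3$. The other constants are reproduced in Appendix B-B. Our task is to prove this theorem with the hypotheses (6) unchanged.

## IV. Stability of Second-Order GFM Dynamics

### A. Gradient Form and Transient Stability

Define the voltage deviation $x:=\hat v-v_{\rm s}$ and the line-current error $w:=i-y(\hat v-v_{\rm g})$. Dividing (3a) by $\eta$ and subtracting (5) gives

$$
\eta^{-1}\dot x=-\nabla\Psi(x)+j\Omega x-e^{j\varphi}w, \tag{7}
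$$

with the potential

$$
\Psi(x):=\tfrac b4\bigl(|v_{\rm s}+x|^2-|v_{\rm s}|^2\bigr)^2+\tfrac12\bigl(b|v_{\rm s}|^2-\kappa_{\rm r}-\alpha\bigr)|x|^2. \tag{8}
$$

Indeed, $\nabla\Psi(x)=b(|\hat v|^2\hat v-|v_{\rm s}|^2v_{\rm s})-(\kappa_{\rm r}+\alpha)x$. The second-order system is (7) with $w=0$. By Theorem 1 in Appendix A, it is globally exponentially stable whenever

$$
\mu:=\tfrac34b|v_{\rm s}|^2-\kappa_{\rm r}-\alpha>0. \tag{9}
$$

### B. Gain From Current Error to Voltage Velocity

Under (9), both terms of $\Psi$ are nonnegative. Proposition 2 in Appendix A uses this to show that

$$
\|\dot x\|\preceq\Gamma\|w\|,\qquad \Gamma:=\eta\bigl(1+|\Omega|/\mu\bigr). \tag{10}
$$

*Remark 1 (Why the estimate is global):* For $\alpha>0$, the right-hand side of (7) grows cubically, so $|\dot x|$ has no global linear bound in terms of $|x|$ and $|w|$. After integration over time, the cubic term contributes at most $\Psi(x(0))$, which does not enter the gain.

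## V. Stability of Full-Order System Dynamics

For $\omega_\Delta=0$, Theorem 3 in Appendix B establishes global asymptotic stability of (3) under the conditions

$$
\mu>0,\qquad r_{\rm e}:=r_{\rm g}-l_{\rm g}|y|\Gamma>0,\qquad L:=\lambda N+\frac{c_{\rm f}\Gamma+\lambda B}{k_{\rm p}^{\rm v}r_{\rm e}}<1, \tag{11}
$$

where

$$
\lambda:=\frac{l_{\rm f}}{k_{\rm p}^{\rm c}},\qquad
B:=k_{\rm p}^{\rm v}\Gamma+\frac{|z|}{l_{\rm g}},\qquad
N:=\frac{|y_{\rm f}-k_{\rm p}^{\rm v}|}{c_{\rm f}}\Bigl(2+\frac{\sqrt{c_{\rm f}k_{\rm r}^{\rm v}}}{k_{\rm p}^{\rm v}}\Bigr)+\frac{k_{\rm r}^{\rm v}+1/l_{\rm g}}{k_{\rm p}^{\rm v}}. \tag{12}
$$

Proposition 5 shows that (6) implies (11), which settles the problem of Section III-C.

*Remark 2 (Interpretation of the conditions):* The quantity $r_{\rm e}$ is the line resistance left after allowing for the motion of the reference voltage. The quantity $\lambda$ is the time constant of the current loop, and $L$ bounds the loop gain. Once $\mu>0$, the conditions can be met in order: decrease $\eta$ until $r_{\rm e}>0$, increase $k_{\rm p}^{\rm v}$ until $c_{\rm f}\Gamma<k_{\rm p}^{\rm v}r_{\rm e}$, and increase $k_{\rm p}^{\rm c}$ until $L<1$. Any $k_{\rm r}^{\rm c}>0$ is allowed.

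*Remark 3 (Region of attraction):* In [1, Sec. V], the estimated region of attraction depends on $\epsilon$, and a footnote suggests that other Lyapunov functions might give a global result. Theorem 3 shows that, for $\omega_\Delta=0$ and under (6) itself, the region of attraction is the whole state space.

## VI. Numerical Case Study

We evaluate the conditions on the data of [1, Case Study I] during the voltage dip. The values are rounded and play no role in the proofs. The data are $\omega_{\rm g}=\omega_0=100\pi$, $z=0.08+0.2j$, $\varphi=\angle z$, $p^\star=0.5$, $q^\star=0.2$, $v^\star=\alpha=1$, and $v_{\rm g}=0.5$. They give $|v_{\rm s}|^2\approx0.396$, $\mu\approx3.568$, and $\Gamma\approx1.109\,\eta$.

*1) Fourth-Order System:* The condition $r_{\rm e}>0$ of Corollary 3.1 allows $\eta$ up to about $0.0777\,\omega_0$. Conditions (6a) and (6b) with $\epsilon>3$ allow about $0.0376\,\omega_0$. The simulated stability boundary reported in [1] is $0.100\,\omega_0$.

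*2) Full-Order System:* Take also $\eta=0.02\,\omega_0$, $l_{\rm f}=c_{\rm f}=0.05/\omega_0$, $g_{\rm f}=0.05/30$, $k_{\rm p}^{\rm v}=1$, and $k_{\rm r}^{\rm v}=10$. Then $L\approx0.019+3.216/k_{\rm p}^{\rm c}$, so (11) holds for $k_{\rm p}^{\rm c}\ge3.3$. In comparison, (6) forces $k_{\rm p}^{\rm c}>10^5$, by (23) below and the bound $c_3\le c_{\rm v}\eta r_{\rm g}$. Neither condition covers the value $k_{\rm p}^{\rm c}=2$ simulated in [1].

## VII. Conclusion

For one converter on a stiff grid at nominal frequency, the full-order theorem of [1] follows from two integral estimates for the oscillator, three linear filter estimates, and a scalar comparison of constants. The argument keeps the original hypotheses and makes the conclusion global. Like the original theorem, it does not cover full-order dynamics with off-nominal frequency, current limiting, or several converters.

## Appendix A. Stability Results of the Second-Order System

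In this appendix, $\omega_\Delta$ is arbitrary.

**Theorem 1.** If $\mu>0$, every solution of the second-order system satisfies $|x(t)|\le e^{-\eta\mu t}|x(0)|$ for $t\ge0$. In particular, $v_{\rm s}$ is its only equilibrium and is globally exponentially stable.

*Proof.* Put $a:=\langle v_{\rm s},x\rangle$. Two real numbers that differ by $a$ have product at least $-a^2/4$, and $a^2\le|v_{\rm s}|^2|x|^2$. Hence (8) gives

$$
\langle\nabla\Psi(x),x\rangle=b\bigl(|x|^2+2a\bigr)\bigl(|x|^2+a\bigr)+\bigl(b|v_{\rm s}|^2-\kappa_{\rm r}-\alpha\bigr)|x|^2\ge\mu|x|^2. \tag{13}
$$

Since $\langle j\Omega x,x\rangle=0$, equation (7) with $w=0$ yields $\frac{d}{dt}|x|^2\le-2\eta\mu|x|^2$. ∎

**Proposition 2.** If $\mu>0$, every solution of (7) with continuous input $w$ satisfies $\mu\|x\|\preceq\|w\|$ and $\|\dot x\|\preceq\Gamma\|w\|$.

*Proof.* Take the inner product of (7) first with $x$ and then with $\dot x$, and integrate over $[0,T]$. In the first case, use (13). In the second, use $\langle\nabla\Psi(x),\dot x\rangle=\frac{d}{dt}\Psi(x)$ and $\Psi(x(T))\ge0$. The Cauchy–Schwarz inequality gives

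$$
\begin{aligned}
\mu\|x\|^2&\le\|w\|\,\|x\|+|x(0)|^2/(2\eta),\\
\eta^{-1}\|\dot x\|^2&\le\bigl(|\Omega|\,\|x\|+\|w\|\bigr)\|\dot x\|+\Psi(x(0)).
\end{aligned}
$$

For nonnegative numbers, $X^2\le AX+C$ implies $X\le A+\sqrt C$. Also, $\sqrt{\Psi(x(0))}\preceq0$ by (8). Thus $\mu\|x\|\preceq\|w\|$, and

$$
\|\dot x\|\preceq\eta\bigl(|\Omega|\,\|x\|+\|w\|\bigr)\preceq\Gamma\|w\|.\qquad∎
$$

## Appendix B. Stability Results of the Full-Order System

### A. Global Asymptotic Stability

**Theorem 3.** Let $\omega_\Delta=0$, and let $v_{\rm s}$ satisfy (5). If either (6) or (11) holds, the associated equilibrium of the full-order system (3) is globally asymptotically stable.

*Proof.* By Proposition 5 below, it suffices to assume (11).

*1) Error Coordinates:* Let $u:=v-\hat v=\dot\zeta_{\rm v}$ and $d:=i_{\rm f}-i_{\rm f}^\star=\dot\zeta_{\rm c}$. The vector $\xi:=(x,w,\zeta_{\rm v},u,\zeta_{\rm c},d)$ is an invertible affine function of the state and vanishes at the equilibrium. System (3) becomes (7) together with three stable linear equations,

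$$
l_{\rm g}\dot w+zw=u-l_{\rm g}y\dot x, \tag{14a}
$$

$$
c_{\rm f}\ddot\zeta_{\rm v}+k_{\rm p}^{\rm v}\dot\zeta_{\rm v}+k_{\rm r}^{\rm v}\zeta_{\rm v}=d-c_{\rm f}\dot x, \tag{14b}
$$

$$
l_{\rm f}\ddot\zeta_{\rm c}+k_{\rm p}^{\rm c}\dot\zeta_{\rm c}+k_{\rm r}^{\rm c}\zeta_{\rm c}=-l_{\rm f}h, \tag{14c}
$$

where $h$ is the time derivative of $i_{\rm f}^\star$. The right-hand side of (3b) equals $u-zw$, so differentiating (3e) gives

$$
h=(y_{\rm f}-k_{\rm p}^{\rm v})(\dot x+\dot u)+(1/l_{\rm g}-k_{\rm r}^{\rm v})u+k_{\rm p}^{\rm v}\dot x-(z/l_{\rm g})w. \tag{15}
$$

*2) Closing the Loop:* Put $F:=c_{\rm f}\|\dot x\|+\|d\|$. Lemma 4 below, applied to (14b), gives

$$
k_{\rm p}^{\rm v}\|u\|\preceq F,\qquad c_{\rm f}\|\dot x+\dot u\|\preceq\Bigl(2+\frac{\sqrt{c_{\rm f}k_{\rm r}^{\rm v}}}{k_{\rm p}^{\rm v}}\Bigr)F. \tag{16}
$$

Since $|j\omega l_{\rm g}+z|\ge r_{\rm g}$, applying (2) to (14a) and using (10) gives $r_{\rm g}\|w\|\preceq\|u\|+l_{\rm g}|y|\Gamma\|w\|$. Therefore

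$$
k_{\rm p}^{\rm v}r_{\rm e}\|w\|\preceq F. \tag{17}
$$

Estimate the first two terms of (15) by (16) and the third by (10), and apply Lemma 4 to (14c). This gives

$$
\|h\|\preceq NF+B\|w\|,\qquad \|d\|\preceq\lambda\|h\|. \tag{18}
$$

Combining (10), (18), and (17), we obtain

$$
F\preceq\lambda NF+(c_{\rm f}\Gamma+\lambda B)\|w\|\preceq LF.
$$

Since $F$ is finite and $L<1$, it follows that $F\preceq0$.

*3) Stability and Convergence:* By (16)–(18) and Proposition 2, the norms of $x$, of $\dot x$, and of all right-hand sides in (14) are now $\preceq0$. Apply (2) to each equation in (14), taking its states and their derivatives as outputs. This gives $\|\xi\|\preceq0$ and $\|\dot\xi\|\preceq0$. Hence, for a constant $K$ independent of $T$ and of the solution,

$$
|\xi(T)|^2\le|\xi(0)|^2+2\|\xi\|\,\|\dot\xi\|\le|\xi(0)|^2+K\bigl(|\xi(0)|+|\xi(0)|^2\bigr)^2.
$$

Thus every solution exists for all $t\ge0$, and the equilibrium is Lyapunov stable. Finally, $|\xi|^2$ and its derivative are both integrable on $[0,\infty)$, so $\xi(t)\to0$. ∎

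**Corollary 3.1.** Let $\mu>0$ and $r_{\rm e}>0$. Then the equilibrium of the fourth-order system is globally asymptotically stable, for any $\omega_\Delta$. If also $\omega_\Delta=0$ and $c_{\rm f}\Gamma<k_{\rm p}^{\rm v}r_{\rm e}$, so is the equilibrium of the eighth-order system.

*Proof.* In the fourth-order system, $u=0$, and the derivation of (17) gives $r_{\rm e}\|w\|\preceq0$. In the eighth-order system, $d=0$, and (10) and (17) give $F\preceq c_{\rm f}\Gamma F/(k_{\rm p}^{\rm v}r_{\rm e})$, so $F\preceq0$. Step 3 then applies to the states that are present. ∎

**Lemma 4.** Let $m,k,r>0$, and suppose $m\ddot\zeta+k\dot\zeta+r\zeta=f$. Then

$$
k\|\dot\zeta\|\preceq\|f\|,\qquad m\|\ddot\zeta\|\preceq\bigl(1+\sqrt{mr}/k\bigr)\|f\|.
$$

*Proof.* The polynomial $P(s):=ms^2+ks+r$ is Hurwitz. For real $\omega$, we have $|P(j\omega)|\ge k|\omega|$ and $|P(j\omega)|\ge|m\omega^2-r|$. Consequently,

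$$
m\omega^2\le|m\omega^2-r|+\min\{m\omega^2,r\}\le|P(j\omega)|+\sqrt{mr}\,|\omega|\le\bigl(1+\sqrt{mr}/k\bigr)|P(j\omega)|.
$$

Now apply (2) to $ks/P(s)$ and $ms^2/P(s)$. ∎

### B. Recovery of the Original Stability Conditions

It remains to compare the constants. Let

$$
\Lambda(p,q,n):=\tfrac12\Bigl(p+n-\sqrt{(p-n)^2+4q^2}\Bigr)
$$

be the smaller eigenvalue of $\left[\begin{smallmatrix}p&-q\\-q&n\end{smallmatrix}\right]$. In our notation, the constants of [1, Appendix B] that enter (6) are

$$
\begin{aligned}
c_\epsilon&=|\kappa_{\rm r}+\alpha+j\kappa_{\rm i}|+\epsilon b|v_{\rm s}|^2, & \gamma_2&=\eta l_{\rm g}|y|/r_{\rm g},\\
\beta_{34}&=1/k_{\rm p}^{\rm v}+1/k_{\rm r}^{\rm v}, & c_{\rm v}&=c_{\rm f}\beta_{34},\\
\tilde\beta_{41}&=c_\epsilon\eta k_{\rm p}^{\rm v}, & \tilde\beta_{42}&=\eta k_{\rm p}^{\rm v}+|z|/l_{\rm g},\\
\tilde\gamma_4&=|y_{\rm f}-k_{\rm p}^{\rm v}|/c_{\rm f}, & \tilde\beta_{43}&=\tilde\gamma_4(k_{\rm p}^{\rm v}+k_{\rm r}^{\rm v})+k_{\rm r}^{\rm v}+1/l_{\rm g},\\
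c_2&=\Lambda(c_1c_\epsilon\gamma_2,\ c_\epsilon\gamma_2,\ 1-\gamma_2), & c_3&=\Lambda(c_{\rm v}\eta r_{\rm g}c_2,\ c_{\rm v}\eta\sigma,\ 1-c_{\rm f}/k_{\rm r}^{\rm v}),
\end{aligned}
$$

where $\sigma:=(1+c_\epsilon^2/4)^{1/2}$. If $p>0$ and $n>q^2/p$, the matrix defining $\Lambda$ is positive definite. Testing it on the vector $(q/p,1)$ then gives

$$
0<(1+q^2/p^2)\,\Lambda(p,q,n)\le n-q^2/p. \tag{19}
$$

**Proposition 5.** Let $\omega_\Delta=0$. If (6) holds for some $c_1>0$ and $\epsilon>0$, then (11) holds.

*Proof.* Put $\tau:=1+c_1^{-2}$ and $S:=(\tilde\beta_{41}^2+\tilde\beta_{42}^2)^{1/2}$. We use the four conditions in turn.

Condition (6a) gives $\mu>c_1>0$ and $c_\epsilon>0$. Since $|\Omega|=|\kappa_{\rm i}|\le c_\epsilon$ and $c_\epsilon/c_1\le c_\epsilon^2/4+c_1^{-2}$, we have

$$
\Gamma\le\eta(1+c_\epsilon/c_1)\le\eta\sigma^2\tau,\qquad B\le\tilde\beta_{41}/c_1+\tilde\beta_{42}\le S\sqrt\tau\le S\tau. \tag{20}
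$$

Condition (6b) says that $\gamma_2(1+c_\epsilon/c_1)<1$. Thus (19) applies to $c_2$ and gives

$$
0<\tau c_2\le1-\gamma_2(1+c_\epsilon/c_1)\le r_{\rm e}/r_{\rm g}. \tag{21}
$$

In particular, $r_{\rm e}>0$ and $\tau/r_{\rm e}\le\chi:=1/(r_{\rm g}c_2)$.

Condition (6c) says that $c_{\rm f}<k_{\rm r}^{\rm v}$ and $Q:=c_{\rm v}\eta\sigma^2\chi<1-c_{\rm f}/k_{\rm r}^{\rm v}$. Thus (19) applies to $c_3$, with $q^2/p=Q$ and $q/p=\sigma\chi\ge\chi$, and gives

$$
0<(1+\chi^2)c_3\le1-Q. \tag{22}
$$

Moreover, $c_{\rm f}<k_{\rm r}^{\rm v}$ implies $2+\sqrt{c_{\rm f}k_{\rm r}^{\rm v}}/k_{\rm p}^{\rm v}\le\beta_{34}(k_{\rm p}^{\rm v}+k_{\rm r}^{\rm v})$. Together with $1/k_{\rm p}^{\rm v}\le\beta_{34}$, this shows that $N\le\beta_{34}\tilde\beta_{43}$.

In (6d), the middle expression exceeds $\lambda$. Dropping the nonnegative term $c_3\tilde\gamma_4$ gives

$$
\lambda\beta_{34}\Bigl(\tilde\beta_{43}+\frac{S^2}{4\tilde\beta_{43}}\Bigr)<c_3. \tag{23}
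$$

Insert these bounds into $L$, and use $S\chi\le\chi^2\tilde\beta_{43}+S^2/(4\tilde\beta_{43})$:

$$
\begin{aligned}
L&\le Q+\lambda\beta_{34}\bigl(\tilde\beta_{43}+S\chi\bigr)\\
&\le Q+(1+\chi^2)\,\lambda\beta_{34}\Bigl(\tilde\beta_{43}+\frac{S^2}{4\tilde\beta_{43}}\Bigr)\\
&<Q+(1+\chi^2)c_3\le1.\qquad∎
\end{aligned}
$$

*Remark 4 (Reduced-order conditions):* The proof obtains $\mu>0$ and $r_{\rm e}>0$ from (6a) and (6b) alone. Adding (6c) gives $c_{\rm f}\Gamma/(k_{\rm p}^{\rm v}r_{\rm e})\le Q<1$. By Corollary 3.1, the fourth- and eighth-order conditions of [1, Sec. V] therefore also ensure global asymptotic stability when $\omega_\Delta=0$.
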